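# Pair-Matching: The Price of Fairness for Learning the Scaling Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pair-matching problem of Giraud, Issartel, Lehéricy and Lerasle, the pairs of a two-community stochastic block model are queried sequentially, and fairness limits each individual to $B$ queries. Their optimal algorithms require the scaling parameter $s$ of the model. We ask how many queries a fair strategy needs to learn $s$, or merely to detect that communities exist. For sparse graphs with a fixed contrast $\theta$, we find the exact exponent for every cap $B$. Let $d$ be the expected number of matches in $B$ blind queries. For fixed $d$, the cost is $s^{-2+o(1)}$ as long as $d\theta^4\le1$, a range which extends past the Kesten–Stigum threshold $d\theta^2=1$. When $d\theta^4>1$, the exponent is $1+\log d/(2\log(d\theta^2))$, which decreases continuously from $2$ to $3/2$. An estimator whose only input is $B$ attains these rates. The lower bound covers all adaptive strategies.

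## 1. Introduction

### 1.1. Motivation

Before running a matching campaign, one would like to know whether the population has communities and how strong they are. This takes a pilot study, whose participants should not be solicited more than those of the campaign itself.

The issue is visible in the work of Giraud, Issartel, Lehéricy and Lerasle [9]. In their model, two individuals match with probability $p$ within a community and $q<p$ across communities. With $T$ queries and at most $B$ per individual, they prove that the optimal sampling regret has order

$$T\wedge\frac{\sqrt T\vee(T/B)}{s},\qquad s=\frac{(p-q)^2}{p+q}.$$

Their algorithms need $s$. In their Section 5.1, they suggest estimating it by querying larger and larger complete graphs until the Kesten–Stigum threshold is crossed. This heuristic uses order $1/s^2$ queries, and order $1/s$ for each node of the last graph.

### 1.2. Problem

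*How does the number of queries needed to learn $s$ depend on the cap $B$? In particular, which caps allow polynomially fewer than $1/s^2$ queries?*

We work in the sparse regime, where $p/q$ is fixed and $p\to0$. Set

$$\tau=\frac{p+q}2,\qquad \theta=\frac{p-q}{p+q},\qquad d=B\tau,\qquad\text{so that}\quad s=2\tau\theta^2 .$$

### 1.3. Contribution

We show that the number of queries needed to detect the communities is

$$\Big(1\vee\frac1d\Big)\,s^{-\gamma(d,\theta)+o(1)},\qquad
\gamma(d,\theta)=\begin{cases}2&\text{if } d\theta^4\le1,\\[4pt] 1+\dfrac{\log d}{2\log(d\theta^2)}&\text{if } d\theta^4>1,\end{cases}\tag{1.1}$$

uniformly over all caps, with $\gamma(\infty,\theta)=3/2$. For fixed $d$, this is also the cost of estimating $s$ consistently with no knowledge of $p$ and $q$.

The critical cap is therefore $B=2(p+q)/s^2$, which exceeds the Kesten–Stigum cap $2/s$ by the factor $\theta^{-2}$. Beyond it, multiplying the cap by a constant saves a power of $1/s$. For instance, let $p=3q$. The Kesten–Stigum threshold is $d=4$, the exponent stays equal to $2$ until $d=16$, and it equals $7/4$ at $d=64$.

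The main work is the lower bound. It must hold after the strategy has found polynomially many cycles and has used them to choose its queries.

### 1.4. Related literature

When the graph is fully observed, Mossel, Neeman and Sly [13] estimate the parameters by counting cycles. Recovery of the communities from queries is studied in [1, 16], and detection of planted dense subgraphs from queries in [11, 14].

Without a cap, the exponents $2$ and $3/2$ are familiar. They are the non-adaptive and adaptive lower bounds of Bogdanov and Trevisan [3] for testing bipartiteness, and $\tau^{-3/2}$ is the cost of finding a triangle in a random graph [6].

The closest results concern noisy parities on sparse random graphs with $n$ nodes, explored by neighbourhood queries. Chiplunkar, Kapralov, Khanna, Mousavifar and Peres [5] prove a lower bound $n^{1/2+\Omega(\varepsilon)}$ at noise level $\varepsilon$. Wan and Xu [15] study unions of random matchings, with branching number $\kappa$ and correlation $\rho$. Writing $c=\log(1/\rho)/\log\kappa$, they give a test with $n^{1/2+2c+\varepsilon}$ queries when $\kappa\rho^4>1$, and a lower bound $\Omega(\sqrt{n\log n})$. They propose the exponent $1/(2-4c)$ heuristically. They leave open both the sharp exponent and the existence of sublinear tests when $\kappa\rho^4\le1$.

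Thus the fourth-power condition already appears in [15] as a sufficient condition, and their heuristic exponent corresponds to our $\gamma-1$. We prove that the condition is necessary and the exponent exact for capped pair queries in the block model. Their model is different, and we make no formal claim about it.

Our estimator uses the classical second-moment computation of Kesten and Stigum [12]. Our lower bound treats a polynomial of adaptively chosen variables by nested martingales, an idea used for decision trees by Girish, Tal and Wu [10]. Such an induction loses a logarithm per variable. Here even a constant loss per variable would change the exponent, and the new step is to avoid the loss on tree edges.

### 1.5. Organization and notation

Section 2 gives the setting. Section 3 treats extreme caps, Section 4 contains the main results and the algorithm, and Section 5 discusses their scope. The proofs are in the appendices.

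All limits are taken as $\tau\to0$ with $\theta$ fixed, so $s\asymp\tau$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable, and $\triangle$ for symmetric difference. We set $0/0=0$.

## 2. Setting and Problem Formalization

### 2.1. Two-Classes SBM

The pool of nodes is infinite. Labels $\sigma_a\in\{-1,1\}$ are independent and uniform. For a pair $e=\{a,b\}$, put $\sigma_e=\sigma_a\sigma_b$. Under $\mathbb P_\theta$, given the labels, the variables $A_e$ are independent Bernoulli variables with means $\tau(1+\theta\sigma_e)$. The pair $e$ is an *edge* if $A_e=1$. Under $\mathbb P_0$, the graph is Erdős–Rényi with the same density $\tau$.

**Remark.** In [9] there are $n$ nodes and the communities are exactly balanced. Sampling $k$ labels with or without replacement gives laws at total variation distance $O(k/n)$ [7]. Our results therefore hold for a uniform balanced partition whenever $n$ is much larger than the number of queries.

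### 2.2. Strategies and Objectives

A strategy chooses each pair $e_t$ from its past observations and its internal randomness, and observes $A_{e_t}$. We impose two constraints from [9].

**(NR)** No pair is queried twice.

**(SpS)** No node belongs to more than $B$ queried pairs.

A node is *fresh* if it has not yet been queried. Let $\mathrm{TV}(T,B)$ be the largest total variation distance between the laws of the observations under $\mathbb P_\theta$ and $\mathbb P_0$, over all strategies making at most $T$ queries. The *detection cost* is

$$T^*(B)=\min\{T:\mathrm{TV}(T,B)\ge1/2\}.$$

For estimation, a strategy stops when it chooses and returns $\hat s$. It is *consistent* if $\hat s/s\to1$ in probability.

## 3. Warm-up: Very Tight and Very Loose Caps

**Proposition 1.** *Fix $\theta\in(0,1)$ and $\delta>0$.*

1. *For every $B\ge2$, a non-adaptive strategy gives $T^*(B)\lesssim(1\vee1/d)\,s^{-2}$.*
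2. *If $d\le\tau^\delta$ and $T=o(s^{-2}/d)$, then $\mathrm{TV}(T,B)\to0$.*
3. *If $T=o(s^{-3/2})$, then $\mathrm{TV}(T,\infty)\to0$.*

The strategy of point 1 counts triangles in disjoint complete graphs. By point 2, it is optimal when the cap is polynomially smaller than $1/s$, and the cost is then of order $1/(Bs^3)$.

Point 3 is the analogue of the adaptive bound of [3]. It reflects the cost of finding $\tau^{-1/2}$ neighbours of one node, enough to see an edge between two of them. That strategy places almost all its queries on one individual. The next section determines how much of its advantage survives under (SpS).

## 4. Constrained Optimal Detection and Estimation

### 4.1. Main Results

**Theorem 2.** *Fix $\theta\in(0,1)$ and let $\gamma$ be given by (1.1). Uniformly over $2\le B\le\infty$, with $d=B\tau$,*

$$T^*(B)=(1\vee1/d)\,s^{-\gamma(d,\theta)+o(1)}.$$

*Moreover, for every $\delta>0$, if $T\le(1\vee1/d)\,s^{-\gamma(d,\theta)+\delta}$, then $\mathrm{TV}(T,B)\to0$.*

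**Theorem 3.** *Fix $\theta\in(0,1)$, $d>0$ and $\delta>0$, and let $B=\lfloor d/\tau\rfloor$. The algorithm of Section 4.2 satisfies (NR) and (SpS) and is consistent. With probability tending to one, it makes at most $s^{-\gamma(d,\theta)-\delta}$ queries.*

*Conversely, a strategy that is consistent under both $\mathbb P_\theta$ and $\mathbb P_{\theta/2}$ makes more than $s^{-\gamma(d,\theta)+\delta}$ queries with $\mathbb P_\theta$-probability tending to one.*

To see where the exponent comes from, replace the overloaded individual by a tree of matches. Growing $k$ generations costs about $d^k/\tau$ queries and produces about $d^k$ leaves. The labels of two typical leaves have correlation of order $\theta^{2k}$. Among the pairs of leaves, the number of edges thus has an excess of order $\tau d^{2k}\theta^{2k}$ and fluctuations of order $\sqrt\tau\,d^k$. The excess becomes visible at the depth $k_*$ defined by

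$$(d\theta^2)^{k_*}=\tau^{-1/2}.\tag{4.1}$$

The cost $d^{k_*}/\tau$ is below $\tau^{-2}$ exactly when $d\theta^4>1$, and it then equals $\tau^{-\gamma}$. Equation (4.1) also shows that the depth at which the excess appears reveals $\theta$.

### 4.2. Algorithm with Unknown Parameters

> **Input:** the cap $B$. Set $\Lambda=\lceil\log^2B\rceil$.
>
> **Step 1: estimating the density.** Query $\lceil B^{5/4}\rceil$ disjoint pairs of fresh nodes. Let $\hat\tau$ be the proportion of edges, and $\hat d=B\hat\tau$.
>
> **Step 2: growing trees.** For $k=1,\dots,\Lambda$, as long as $\hat d^{\,k}\le B$, run the following trial $\Lambda$ times.
>
> 1. Take a fresh node as generation $0$. For $i<k$, query each node of generation $i$ with its own $B-1$ fresh nodes. The matched nodes form generation $i+1$.
> 2. Let $N_k$ be the size of generation $k$. If $N_k>B$, set $Y=0$. Otherwise, query all pairs within this generation, and as many disjoint pairs of fresh nodes. Let $Y$ be the number of edges in the first sample minus the number in the second.
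> 3. If $Y>\Lambda^4\sqrt{\hat\tau}\,\hat d^{\,k}$, set $\hat\theta^2=\hat\tau^{-1/(2k)}/\hat d$ and **stop**.
>
> **Step 3: counting triangles.** If the algorithm has not stopped, query $\Lambda$ disjoint complete graphs on $B+1$ fresh nodes. If they contain $\Delta$ triangles, set $\hat\theta^3=\Delta\big/\big(\Lambda\binom{B+1}3\hat\tau^3\big)-1$.
>
> **Output:** $\hat s=2\hat\tau\hat\theta^2$. If $\hat\tau=0$, output $0$ directly after Step 1.

## 5. Discussion

### 5.1. The Usual Sparse Block Model

Consider $n$ nodes with independent labels and $\tau=d/n$. Every strategy satisfies (SpS) with $B=n-1$, so our lower bound applies. Detection requires $n^{\gamma(d,\theta)-o(1)}$ entries of the adjacency matrix. Since a neighbourhood is revealed by $n-1$ pair queries, it also requires $n^{\gamma(d,\theta)-1-o(1)}$ neighbourhood queries.

In particular, suppose that $\theta^{-2}<d\le\theta^{-4}$. The communities can then be detected from the whole graph [13], but not from $n^{2-\delta}$ adaptively chosen entries.

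### 5.2. Limitations

The proofs do not identify the factor $s^{o(1)}$ in Theorem 2. They assume that $p/q$ is fixed. The upper bounds use a pool at least as large as the number of queries.

## Appendix A. Proof of the Lower Bounds

By conditioning on its internal randomness, we may assume that the strategy is deterministic. By adding pairs of fresh nodes and relabelling, we may assume that it makes exactly $T$ queries among the nodes $1,\dots,2T$. Put

$$m=T\tau,\qquad G_t=\{e_1,\dots,e_t\},\qquad \xi_e=\theta\,\frac{A_e-\tau}{1-\tau}.$$

For a set $H$ of pairs, let $\partial H$ be its set of nodes of odd degree, and write $\xi_H=\prod_{e\in H}\xi_e$. The likelihood ratio of the observations is

$$Z=\mathbb E_\sigma\prod_{e\in G_T}(1+\xi_e\sigma_e)=\sum_{H\subset G_T,\ \partial H=\emptyset}\xi_H,$$

where $\mathbb E_\sigma$ averages over uniform labels. The total variation distance is $\mathbb E_0(1-Z)_+$. Unless stated otherwise, we work under $\mathbb P_0$, where the successive answers are independent Bernoulli$(\tau)$ variables.

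### A.1. Proof of Proposition 1, Points 2 and 3

Declare every discovered edge *open*, and every other queried pair open independently with probability $4\tau$. Each query is then open with conditional probability at most $5\tau$. Let $N$ be the number of times $t$ at which the ends of $e_t$ are joined by an open path in $G_{t-1}$. We claim that

$$\mathbb E_0(1-Z)_+\le\tau\,\mathbb E_0N.\tag{A.1}$$

Let $C_t$ be the posterior mean of $\sigma_{e_t}$ under $\mathbb P_\theta$, given the first $t-1$ answers. Coupling the two experiments query by query bounds their distance by $\tau\sum_t\mathbb E_0|C_t|$.

To bound $C_t$, we use the Edwards–Sokal coupling [8]. Draw $\sigma$ from the posterior. Retain each $e\in G_{t-1}$ with $\sigma_e=\operatorname{sign}\xi_e$ independently with probability $2|\xi_e|/(1+|\xi_e|)$. Since

$$1+\xi_e\sigma_e=(1-|\xi_e|)+2|\xi_e|\,\mathbf 1\{\sigma_e=\operatorname{sign}\xi_e\},$$

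the law of $\sigma$ given the retained pairs is invariant under flipping one of their components. So $|C_t|$ is at most the probability that retained pairs join the ends of $e_t$. A non-edge has $2|\xi_e|\le4\tau$, so the open pairs dominate the retained ones. This proves (A.1).

**Point 3.** If $O$ is the number of open pairs, then $N\le2O^2$ by (NR). Hence $\tau\mathbb E_0N\lesssim\tau(m+m^2)\to0$.

**Point 2.** Let $F_j$ count the times at which two open components with fewer than $2^j$ nodes merge into one with at least $2^j$ nodes. Then $\mathbb E_0F_1\le5m$.

A component with size in $[2^j,2^{j+1})$ contains exactly one component created in this way, and those containing a given one are nested. So at most $2^{j+1}F_j$ nodes ever belong to components of such sizes. Each merger counted by $F_{j+1}$ requires an open query at a node currently in such a component. By (SpS),

$$\mathbb E_0F_{j+1}\le5d\,2^{j+1}\,\mathbb E_0F_j .$$

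Fix an integer $J>1+4/\delta$. As $m\le\tau^{-2}$, we get $\tau T\,\mathbb P_0(F_J>0)\lesssim m^2d^{J-1}\to0$.

Suppose now that $F_J=0$, so all components have fewer than $2^J$ nodes. A pair counted by $N$ lies in a component containing an open path of length two. Thus $N$ is at most $4^J$ times the number of such paths. For $i<j\le B$, the $i$-th and $j$-th queries of a node both occur and are open with probability at most $25\tau^2$ times the probability that the $i$-th occurs. The expected number of these paths is therefore at most $50\tau^2BT$. Hence $\tau\mathbb E_0N\lesssim\tau^3BT+o(1)\to0$. ∎

### A.2. The Main Bound and an Outline of Its Proof

**Proposition 4.** *Fix $d>1$, $\lambda\in(\theta^2,1)$ and $\delta>0$. Assume that $B\le d/\tau$, $m\ge1$ and*

$$\tau m\,\Xi^2\le\tau^\delta,\qquad\text{where}\quad \Xi=\sum_{i\ge0}\lambda^i\sqrt{d^i\wedge m}.\tag{A.2}$$

*Then $\mathrm{TV}(T,B)\to0$.*

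Sections A.3 to A.5 prove this proposition. Note that (A.2) implies $\tau m\le\tau^\delta$ and $T\le\tau^{-2}$. Set $L=\log^3(1/\tau)$.

A node becomes *active* when its first edge is discovered. A queried pair has one of three types, and receives a weight $\omega_e$ when it is queried.

| Type | Definition | Weight $\omega_e$ |
|---|---|---|
| tree edge | $A_e=1$, and at least one end was inactive | $\lambda$ |
| closing edge | $A_e=1$, and both ends were active | $L$ |
| non-edge | $A_e=0$ | $L^4\tau$ |

The inactive end of a tree edge becomes a child of the active end. If both ends were inactive, the one with smaller index becomes a root and the other its child. The tree edges thus form a rooted forest. Every node is its own descendant at depth $0$. Write $\omega_H=\prod_{e\in H}\omega_e$.

We first bound $Z-1$ in terms of the total weight of the cycles of $G_T$. We then show that the cap limits the shape of the forest and the positions of the closing edges. Finally, we deduce that the total weight of the cycles vanishes.

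### A.3. From the Likelihood Ratio to Weighted Cycles

**Lemma 5.** *There is a random variable $R_*\ge0$ with $\mathbb E_0R_*\lesssim1$ such that*

$$(Z-1)^2\le R_*\Big[\exp\Big(\sum_{C\text{ cycle of }G_T}\omega_C\Big)-1\Big].$$

**Proof.** For a set $S$ of nodes, let $X_t^k(S)$ be the sum of $\xi_H$ over the sets $H\subset G_t$ with $|H|=k$ and $\partial H=S$. Separating the last queried pair of $H$ gives

$$X^k_t(S)=\sum_{u\le t}\xi_{e_u}X^{k-1}_{u-1}(S\triangle e_u),\qquad X^0_t(S)=\mathbf 1\{S=\emptyset\}.$$

Let $\phi(S,t)$ be the latest time $u\le t$ at which a node of $S$ was activated, or $0$ if there is none. Put $\mu_u=A_{e_u}\vee\tau$. Define $V^0=X^0$ and

$$V^k_t(S)=\sum_{u\le t}w_u(S,t)\,V^{k-1}_{u-1}(S\triangle e_u),\qquad
w_u(S,t)=\begin{cases}\lambda&\text{if }u=\phi(S,t),\\ L\mu_u&\text{otherwise.}\end{cases}$$

The variable $V^k_t(S)$ is known at time $t$. It vanishes only if the sum defining $X^k_t(S)$ is empty.

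**Step 1: comparing $X^2$ with $V$.** Let $\ell=\log^2(1/\tau)$ and

$$\rho_k=\max_{S,t}\big\|X^k_t(S)^2/V^k_t(S)\big\|_\ell .$$

Fix $S$, $t$ and $1\le k\le T$. Let $R$ be the maximum of $X^{k-1}_u(S\triangle e)^2/V^{k-1}_u(S\triangle e)$ over all times $u<T$ and all pairs $e$. There are at most $2T^3$ terms, so

$$\|R\|_\ell\le(2T^3)^{1/\ell}\rho_{k-1}=(1+o(1))\rho_{k-1}.$$

For each deterministic $j\in\{0,\dots,t\}$, set

$$Y_j=\sum_{u\le t,\,u\ne j}\xi_{e_u}X^{k-1}_{u-1}(S\triangle e_u),\qquad
W_j=\sum_{u\le t,\,u\ne j}\mu_uV^{k-1}_{u-1}(S\triangle e_u).$$

The partial sums of $Y_j$ form a martingale. Those of $W_j$ are adapted and nondecreasing. Their nonzero values lie in $[\tau^T,(LT)^T]$, which is covered by $\tau^{-3}$ dyadic intervals. For small $\tau$, the sum of $\xi_{e_u}^2$ and its conditional mean is at most $2\mu_u$. Lemma 8 of Appendix C therefore applies with $2R$ in place of $R$. Taking the maximum over $j$ costs a further factor $(T+1)^{1/\ell}=1+o(1)$, so

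$$\Big\|\max_jY_j^2/W_j\Big\|_\ell\le(576+o(1))\,\ell\,\|R\|_\ell .$$

Now isolate the term $u=\phi(S,t)$, if there is one. The inequality $(x+y)^2/(a+b)\le x^2/a+y^2/b$ and the bound $|\xi_e|\le\theta$ give

$$\frac{X^k_t(S)^2}{V^k_t(S)}\le\frac{\theta^2}\lambda R+\frac1L\max_j\frac{Y_j^2}{W_j}.$$

Fix $\kappa\in(\theta^2/\lambda,1)$. Since $\ell/L\to0$, for small $\tau$ we have $\rho_k\le\kappa\rho_{k-1}$ for all $k$. Hence $\rho_k\le\kappa^k$. The variable $R_*=\sum_{k\ge1}X^k_T(\emptyset)^2/V^k_T(\emptyset)$ thus has bounded mean. By Cauchy–Schwarz,

$$(Z-1)^2\le R_*\sum_{k\ge1}V^k_T(\emptyset).$$

**Step 2: expanding $V$.** Let $H=\{e_{u_1},\dots,e_{u_k}\}$, with $u_1<\dots<u_k$ and $\partial H=\emptyset$. Put $u_{k+1}=T+1$ and $S_i=\partial\{e_{u_1},\dots,e_{u_i}\}$. Unfolding the recursion, $V^k_T(\emptyset)$ is the sum over these sets $H$ of

$$\prod_{i=1}^kw_{u_i}(S_i,u_{i+1}-1).\tag{A.3}$$

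A closing edge contributes $L$, a non-edge contributes $L\tau$, and a tree edge contributes $\lambda$ or $L$.

Suppose that a tree edge $e_{u_i}$ with child $x$ contributes $L$. There are two possibilities.

- The child $x$ is not in $S_i$. Then $x$ lies on an earlier pair of $H$.
- Some $y\in S_i$ is activated at a time in $(u_i,u_{i+1})$. Then $y$ lies on a pair of $H$ queried by time $u_i$.

In both cases, a node activated during $[u_i,u_{i+1})$ lies on a pair of $H$ queried before its activation. That pair is a non-edge. The intervals $[u_i,u_{i+1})$ are disjoint, so the number of such tree edges is at most twice the number of non-edges of $H$. Since $L\tau(L/\lambda)^2\le L^4\tau$, the product (A.3) is at most $\omega_H$.

Finally, $H$ is a union of edge-disjoint cycles. The sum of $\omega_H$ over all nonempty such $H$ is therefore at most $\prod_C(1+\omega_C)-1$. ∎

### A.4. Shape of the Discovered Graph

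Set $h=\lceil\sqrt{\log(1/\tau)}\rceil$ and $K=\lceil2/\delta\rceil$.

**Lemma 6.** *With probability tending to one, the following hold at time $T$.*

1. *There are at most $Lm$ active nodes.*
2. *For every $i$, every node has at most $L(d^i\wedge m)$ descendants at depth $i$.*
3. *For every $i$, the descendants at depth $i$ of any node carry at most $c_i=4L^2\big(\tau m(d^i\wedge m)+1\big)$ ends of closing edges.*
4. *There are no nodes $v_0,\dots,v_K$ and distinct closing edges $\{a_j,b_j\}$, $1\le j\le K$, such that each $a_j$ descends from $v_{j-1}$ and each $b_j$ from $v_j$, at depths at most $h$.*

**Proof.** *Point 1.* The expected number of active nodes is at most $2m$. Apply Markov's inequality.

*Point 2.* Fix a node $v$. At its activation, draw a Galton–Watson tree in which each vertex has $B$ Bernoulli$(\tau)$ coins, with one child per success. Use these coins, in order, to answer the later queries joining $v$ or its descendants to inactive nodes. If $v$ is a root, use a second tree for its first child. By (SpS) the coins never run out, and the law $\mathbb P_0$ is unchanged.

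Let $\zeta_i$ be the generation sizes of one such tree. Put $c=((d-1)\wedge1)/4$ and $x_i=c(1+d^{-i})$. Then

$$d^{i+1}\big(e^{x_{i+1}/d^{i+1}}-1\big)\le x_{i+1}+x_{i+1}^2d^{-i-1}\le x_i .$$

As $B\tau\le d$, the process $\exp(x_i\zeta_i/d^i)$ is a supermartingale. Hence $\sup_i\zeta_i/d^i>L/2$ has probability at most $e^{2c-cL/2}$. A union bound over $v$ gives the bound $Ld^i$, and point 1 gives the bound $Lm$.

*Point 3.* Fix $v$ and $i\le T$. Consider the queries joining two active nodes, one of which descends from $v$ at depth $i$. Whether a query has this property is known before its answer. If there are $Q$ such queries and $E$ of them are edges, then $\mathbb E_0e^{E-2\tau Q}\le1$.

With probability tending to one, we thus have $E\le2\tau Q+L$ for all $v$ and $i$. By (NR) and points 1 and 2, $Q\le L^2m(d^i\wedge m)$. The number of ends is at most $2E\le c_i$.

*Point 4.* Order the active nodes by activation, with parents first in case of ties. Describe each $v_j$ by its rank. Describe $a_j$ by its rank among the descendants of $v_{j-1}$ at depth at most $h$, and describe $b_j$ likewise from $v_j$. Under points 1 and 2, the number of descriptions needed is at most

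$$(Lm)^{K+1}\big(L(h+1)d^h\big)^{2K}=m^{K+1}\tau^{-o(1)}.$$

Fix a description. Ancestors precede their descendants in the order. So, when two active nodes are about to be queried, we already know whether they form one of the $K$ described pairs. The probability that these are $K$ distinct closing edges is therefore at most $\tau^K$. The union bound gives $m(\tau m)^K\tau^{-o(1)}\le\tau^{\delta K-1-o(1)}\to0$. ∎

### A.5. Total Weight of Paths and Cycles

Let $\Pi$ be the total $\omega$-weight of the simple paths of $G_T$ with at least two pairs.

**Lemma 7.** *On the event of Lemma 6, for small $\tau$, we have $\tau\Pi\le\tau^{\delta/2}$.*

**Proof.** Let $D_i(v,a)$ be the indicator that $a$ descends from $v$ at depth $i$, so that $D_0=I$. Set $U=\sum_i\lambda^iD_i$. This matrix is block diagonal with respect to the active and inactive nodes, and its inactive block is the identity.

Let $\mathbf 1_{\mathcal A}$ be the indicator of the active nodes, and put $g=U\mathbf 1_{\mathcal A}$. The rows of $D_i$ have disjoint supports. By points 1 and 2 of Lemma 6, $\|D_i\|^2\le L(d^i\wedge m)$, and so

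$$\|U\|\le\sqrt L\,\Xi,\qquad\|g\|\le L\sqrt m\,\Xi.\tag{A.4}$$

**Step 1: decomposing a path.** Call closing edges and non-edges *links*, and let $A^{\rm cl}$ and $A^{\rm non}$ be their adjacency matrices. A simple path consists of forest segments, possibly trivial, separated by links. Each segment has a top vertex, from which both its ends descend.

Call a link of the path *short* if it is a closing edge and each of its ends has depth at most $h$ below the top of its segment. The passages from one top to the next, through short links and through other links respectively, are counted by

$$\mathsf S=L\sum_{i,j\le h}\lambda^{i+j}D_iA^{\rm cl}D_j^\top,\qquad
\mathsf N=L\sum_{i\vee j>h}\lambda^{i+j}D_iA^{\rm cl}D_j^\top+L^4\tau\,UA^{\rm non}U^\top .$$

By point 4 of Lemma 6, a simple path never has $K$ consecutive short links. Let $P(a,b)$ be the total weight of the simple paths from $a$ to $b$, with $P(a,a)=1$. Then, entrywise,

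$$P\le U^\top\Gamma U,\qquad\text{where}\quad\Gamma=\Sigma\sum_{n\ge0}(\mathsf N\Sigma)^n,\quad\Sigma=\sum_{0\le n<K}\mathsf S^n.\tag{A.5}$$

**Step 2: bounding the norms.** A node has at most one ancestor at each distance. By point 3 of Lemma 6, the matrix $D_iA^{\rm cl}D_j^\top$ thus has row sums at most $c_i$ and column sums at most $c_j$. Its norm is at most $\sqrt{c_ic_j}$. By (A.2),

$$\sum_{i\ge0}\lambda^i\sqrt{c_i}\lesssim L,\qquad\sum_{i>h}\lambda^i\sqrt{c_i}\lesssim L(\tau^{\delta/2}+\lambda^h).$$

So $\|\mathsf S\|\lesssim L^3$, and the first part of $\mathsf N$ has norm $\lesssim L^3(\tau^{\delta/2}+\lambda^h)$.

Consider next $\tau UA^{\rm non}U^\top$. Its active–active block is entrywise at most $\tau gg^\top$, so that block has norm at most $L^2\tau^\delta$. Since $\|A^{\rm non}\|\le\sqrt{2T}$, each other block has norm at most

$$\tau\sqrt{2T}\,\|U\|\le\sqrt{2L\tau m}\;\Xi\le\sqrt{2L}\,\tau^{\delta/2}.$$

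Altogether, $\|\mathsf N\|\le L^7(\tau^{\delta/2}+\lambda^h)$ and $\|\Sigma\|\le L^{4K}$. Both $\tau^{\delta/2}$ and $\lambda^h$ vanish faster than any power of $1/L$. Hence $\|\mathsf N\Sigma\|\le1/2$ and $\|\Gamma\|\le2L^{4K}$.

**Step 3: summing over the endpoints.** From a path counted by $\Pi$, remove the first pair if the first node is inactive, and the last pair if the last node is inactive. The removed pairs are non-edges. Therefore

$$\Pi\le f^\top Pf,\qquad f=\mathbf 1_{\mathcal A}+L^4\tau\deg,$$

where $\deg(a)\le B$ is the number of queries at $a$. Treating active and inactive nodes separately, (A.4) gives

$$\|Uf\|\le(1+L^4d)\|g\|+L^4\tau\sqrt{2BT}\lesssim L^5\sqrt m\,\Xi .$$

By (A.5) and (A.2), $\tau\Pi\lesssim L^{4K+10}\tau^\delta$. ∎

**Proof of Proposition 4.** Let $\pi_t$ be the total weight of the simple paths of $G_{t-1}$ joining the ends of $e_t$. Classifying cycles by their last queried pair, and using (NR), we get

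$$\sum_C\omega_C=\sum_t\omega_{e_t}\pi_t,\qquad\sum_t\pi_t\le\Pi .$$

Let $I_t$ be the indicator that $\tau\sum_{u\le t}\pi_u\le\tau^{\delta/2}$. Both $\pi_t$ and $I_t$ are known before the answer at time $t$, and $\omega_{e_t}$ has conditional mean at most $2L^4\tau$. Thus

$$\mathbb E_0\sum_t\omega_{e_t}\pi_tI_t\le2L^4\tau^{\delta/2}\to0 .$$

By Lemmas 6 and 7, all the $I_t$ equal one with probability tending to one. So $\sum_C\omega_C\to0$ in probability. By Lemma 5, $Z\to1$ in probability, and hence $\mathbb E_0(1-Z)_+\to0$. All the bounds are uniform over strategies. ∎

### A.6. Proof of the Lower Bounds in Theorems 2 and 3

**Theorem 2.** We may take $\delta$ small. It suffices to treat sequences along which

$$B\tau\to d_\infty\in[0,\infty]\qquad\text{and}\qquad\frac{\log\big(1\vee1/(B\tau)\big)}{\log(1/\tau)}\to\beta .$$

If $\beta>0$, apply point 2 of Proposition 1. If $d_\infty=\infty$, apply point 3.

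Otherwise, we eventually have $m\le\tau^{1-\gamma(d_\infty,\theta)+\delta/2}$, and we may assume $m\ge1$. Choose $d'>d_\infty\vee\theta^{-4}$ and $\lambda>\theta^2$, close enough to these values that

$$a:=\frac{\log d'}{2\log(d'\lambda)}>\gamma(d_\infty,\theta)-1-\frac\delta4 .$$

Define $\Xi$ with $d'$. Since $\lambda<1<\lambda\sqrt{d'}$, its terms decay geometrically on both sides of $i=\log m/\log d'$. This gives $m\Xi^2\lesssim m^{1/a}$, and so $\tau m\Xi^2\lesssim\tau^{\delta/(4a)}$. Proposition 4 applies.

**Theorem 3.** Truncate the strategy after $s^{-\gamma(d,\theta)+\delta}$ queries. Since $\gamma(d,\theta/2)\ge\gamma(d,\theta)$, the laws of its observations under $\mathbb P_\theta$ and $\mathbb P_{\theta/2}$ are both within $o(1)$ of their law under $\mathbb P_0$.

Consider the event that it has stopped and returned $\hat s\ge s/2$. Under $\mathbb P_{\theta/2}$ the scaling parameter is $s/4$, so this event has vanishing probability. The same is then true under $\mathbb P_\theta$. By consistency under $\mathbb P_\theta$, the probability of having stopped vanishes. ∎

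## Appendix B. Proof of the Upper Bounds

### B.1. Counting Triangles

Query $J$ disjoint complete graphs on $b+1$ nodes, with $b\ge2$ and $b\tau\lesssim1$. The number $\Delta$ of triangles has mean

$$\mathbb E_\theta\Delta=J\binom{b+1}3\tau^3(1+\theta^3).$$

The probability of a triangle does not depend on the label of any one of its nodes. So two triangles sharing at most one node are independent. Triangles sharing a pair contribute $O(Jb^4\tau^5)$ to the variance. Hence $\operatorname{Var}_\theta\Delta\lesssim\mathbb E_\theta\Delta$, and this also holds for $\theta=0$.

Take $b=B\wedge\lceil1/\tau\rceil$ and $J=\lceil C/(b\tau)^3\rceil$, with $C$ a large constant. By Chebyshev's inequality, $\Delta$ separates $\mathbb P_\theta$ from $\mathbb P_0$. The cost is $O(1/(b\tau^3))$, which proves point 1 of Proposition 1.

### B.2. Proof of the Upper Bound in Theorem 3

The constraints (NR) and (SpS) hold by construction. After Step 1, $\hat\tau/\tau=1+O_{\mathbb P}(B^{-1/8})$. Put $d_1=(B-1)\tau\le d$. Uniformly in $k\le\Lambda$, we have $d_1^k/d^k\to1$, and $\hat d^{\,k}/d^k\to1$ in probability. We regard all the trials of Step 2 as drawn in advance, independently.

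**One trial.** Let $M_i$ be the sum of the labels of generation $i$, multiplied by the label of the root. A query from a node of label $\sigma$ to a fresh node yields a child with probability $\tau$. Its contribution to the sum of labels has mean $\tau\theta\sigma$ and second moment $\tau$. Given generation $i$ and its labels, $M_{i+1}$ thus has mean $d_1\theta M_i$ and variance at most $d_1N_i$. By induction,

$$\mathbb EN_k=d_1^k,\qquad\mathbb EM_k=(d_1\theta)^k,\qquad\mathbb EM_k^2\le d^k\sum_{i=0}^k(d\theta^2)^i.\tag{B.1}$$

Given the tree and its labels, with $N_k\le B$, the statistic $Y$ has mean $\tau\theta(M_k^2-N_k)/2$ and variance at most $2\tau N_k^2$. Therefore

$$\mathbb E\Big[\big|Y-\tfrac12\tau\theta M_k^2\big|\,\mathbf 1\{N_k\le B\}\Big]\le2\sqrt\tau\,d^k.\tag{B.2}$$

**No early stop.** If $d\theta^4>1$, call a depth $k\le\Lambda$ *early* when $k\le k_*$, with $k_*$ given by (4.1). If $d\theta^4\le1$, call it early when $d^k\le2B$.

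In both cases, $\sqrt\tau(d\theta^2)^i\lesssim1$ for all $i\le k$. In the second case, this follows from $d\theta^2\le\sqrt d$. By (B.1) and (B.2), $\mathbb E|Y|\lesssim\Lambda\sqrt\tau\,d^k$. There are at most $\Lambda^2$ trials. By Markov's inequality, the algorithm stops at an early depth with probability $O(1/\Lambda)+o(1)$. This argument also covers $\theta=0$.

**The case $d\theta^4>1$.** Here $d^{k_*}=\tau^{1-\gamma}$ with $\gamma<2$. Fix $\eta>0$ such that $(1+\eta)(\gamma-1)<1$, and let $k=\lceil(1+\eta)k_*\rceil$. Then $k\le\Lambda$ and $d^k=o(B)$.

Since $d\theta^2>1$, (B.1) gives $\mathbb EM_k^2\lesssim(\mathbb EM_k)^2$. By the Paley–Zygmund inequality, $|M_k|\ge(d_1\theta)^k/2$ with probability bounded away from zero. On this event,

$$\tau\theta M_k^2\gtrsim\tau^{-\eta/2}\sqrt\tau\,d^k .$$

With probability tending to one, $N_k\le B$ and the error in (B.2) is at most $\Lambda\sqrt\tau\,d^k$. Each trial at depth $k$ thus gives $Y>2\Lambda^4\sqrt\tau\,d^k$ with probability bounded away from zero. One of the $\Lambda$ trials does so with probability tending to one.

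As $\eta$ is arbitrary, the stopping depth $\hat k$ satisfies $\hat k/k_*\to1$ in probability. By (4.1), $\hat\tau^{-1/(2\hat k)}\to d\theta^2$, and so $\hat s/s\to1$.

A trial at depth $j$ makes at most $B\sum_{i\le j}N_i$ queries. The expected cost of all trials up to depth $k$ is thus $O(\Lambda^3Bd^k)$. For small $\eta$, this is $o(s^{-\gamma-\delta})$, and so is the cost of Step 1.

**The case $d\theta^4\le1$.** With probability tending to one, Step 2 visits only early depths and does not stop. The expected cost of all early trials is $O(\Lambda^3B^2)$. Step 3 costs $O(\Lambda B^2)$. It is consistent by Section B.1, because $\mathbb E_\theta\Delta\asymp\Lambda\to\infty$. ∎

### B.3. Proof of the Upper Bound in Theorem 2

Consider a sequence with $B\tau\to d_\infty\in[0,\infty]$. If $d_\infty\le\theta^{-4}$, apply point 1 of Proposition 1.

Otherwise, fix $d'\in(\theta^{-4},d_\infty)$ and $\delta>0$. Run the algorithm with the smaller cap $\lfloor d'/\tau\rfloor$. Reject $\mathbb P_0$ if it stops in Step 2 within $s^{-\gamma(d',\theta)-\delta}$ queries. By Section B.2, both error probabilities vanish. Let $d'\uparrow d_\infty$ and $\delta\downarrow0$, and use the continuity of $\gamma(\cdot,\theta)$ on $[0,\infty]$. ∎

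## Appendix C. A Probabilistic Inequality

The next lemma combines the exponential supermartingale used by Bercu and Touati [2] with Burkholder's good-$\lambda$ method [4].

**Lemma 8.** *Let $(X_t)_{t\le T}$ be a bounded martingale with $X_0=0$ and increments $\eta_t$. Set*

$$Q_t=\sum_{u\le t}\big(\eta_u^2+\mathbb E[\eta_u^2\mid\mathcal F_{u-1}]\big).$$

*Let $(V_t)$ be adapted and nondecreasing, with $V_0=0$. Assume that its nonzero values lie in $J$ deterministic intervals of the form $(y/2,y]$. If a finite random variable $R\ge0$ satisfies $Q_t\le RV_t$ for all $t$, then for every $\ell\ge1$,*

$$\|X_T^2/V_T\|_\ell\le288\,\ell\,J^{1/\ell}\,\|R\|_\ell .$$

**Proof.** Since $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$, the process $\exp(aX_t-a^2Q_t/2)$ is a supermartingale for every real $a$.

Fix one interval $(y/2,y]$. Let $\nu$ be the last time with $V_\nu\le y$, and put $X^*=\max_{t\le\nu}|X_t|$. For $x>0$, let $\varsigma$ be the first time at which both $|X_t|>x$ and $V_t\le y$. This is a stopping time, and it is finite exactly when $X^*>x$.

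Suppose that $X^*>3x$ and $Q_\nu\le x^2/(8\ell)$. Then $|X_\varsigma|\le2x$. After time $\varsigma$, the martingale therefore moves by more than $x$ while $Q$ grows by at most $x^2/(8\ell)$. Apply the maximal inequality to the supermartingales with $a=\pm8\ell/x$, started at $\varsigma$. This gives

$$\mathbb P(X^*>3x)\le2e^{-4\ell}\,\mathbb P(X^*>x)+\mathbb P(8\ell Q_\nu>x^2).$$

Integrate against $2\ell x^{2\ell-1}\,dx$. Since $2e^{-4\ell}\le9^{-\ell}/2$ and $Q_\nu\le Ry$, we obtain

$$\mathbb E(X^*)^{2\ell}\le2(72\ell y)^\ell\,\mathbb ER^\ell .$$

If $V_T\in(y/2,y]$, then $X_T^2/V_T\le2(X^*)^2/y$. If $V_T=0$, then $X_T=0$. Summing over the $J$ intervals concludes the proof. ∎
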